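# Critical Batch Size for the Higher Moments of SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ziyin, Liu, Mori and Ueda solved the stationary variance of discrete-time SGD in Gaussian linear regression, and their formula shows at which batch size the variance diverges. For higher moments, a sharp explicit threshold has been available only for isotropic data. We determine the threshold of every even moment of SGD without momentum, for an arbitrary data covariance and preconditioner, in any dimension. It is given by a variational problem in three scalar variables, and its relative error vanishes once the batch size is more than logarithmic. As applications, we (1) find the tail index of well-conditioned high-dimensional regression up to an additive logarithm, (2) correct a previous estimate of the tail index, and (3) show that for power-law spectra the tail index collapses abruptly at the variance threshold.

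## 1 Introduction

Minibatch noise is multiplicative, so the stationary distribution of SGD can have a power-law tail even when the data are Gaussian. Its variance gives the typical size of the fluctuation, while its higher moments control rare large excursions. The central exact result of Ziyin et al. (2022, Theorem 2) solves the variance in linear regression with label noise. In particular, the variance is finite only if the batch size $S$ exceeds an explicit function of the spectrum.

That argument works because the variance equation closes after one takes a trace. The equation for the $p$-th moment in dimension $D$ couples $\binom{D+p/2-1}{p/2}$ unknowns. This number is exponentially large when $p$ and $D$ are comparable to $S$, which is where the tail index lies in high dimension.

Our **contributions** are: (1) an exact identity that replaces the $D\times D$ minibatch Hessian by two random numbers in every moment equation; (2) two-sided bounds on the growth rate of each even moment, with constants independent of the dimension and the spectrum; (3) our main result, the critical batch size of each even moment (Theorem 3). Sec. 2 fixes the setting and Sec. 3 reviews earlier work. Sec. 4 states the results, and Sec. 5 applies them to the tail index. All proofs are in the appendix.

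*Table 1: Explicit conditions for finite stationary moments.*

| Setting | Isotropic data | General covariance, partial results | General covariance, sharp |
|---|---|---|---|
| Variance | covered by the last column | – | Ziyin et al. (2022); Mulayoff & Michaeli (2024); Cai et al. (2026) |
| Higher moments | Gürbüzbalaban et al. (2021); Damek & Mentemeier (2024) | Jiao & Keller-Ressel (2024); Li et al. (2026) | **This work** |

## 2 Background

We use the label-noise model of Ziyin et al. (2022), with an infinite training set and no momentum. The inputs are $x\sim\mathcal N(0,A)$ in $\mathbb R^D$ with $A>0$, and the labels are $y=x^{\rm T}w^*+\zeta$. The noise $\zeta$ is independent of $x$ and has mean zero, variance $\sigma^2>0$ and finite moments of all orders.

**Definition 1.** *Minibatch SGD* with a learning rate matrix $\Lambda>0$ draws $S$ fresh samples at each step and sets
$$w_t=w_{t-1}-\frac{\Lambda}{S}\sum_{s=1}^S x_s(x_s^{\rm T}w_{t-1}-y_s).$$

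We do not require $\Lambda$ and $A$ to commute. Let $h_1\ge\dots\ge h_D>0$ be the eigenvalues of $\Lambda A$, and let $H={\rm diag}(h_i)$. Replace $w$ by $\Lambda^{-1/2}(w-w^*)$ and $x$ by $\Lambda^{1/2}x$, and rotate. Then $x_s\sim\mathcal N(0,H)$ and
$$w_t=M_tw_{t-1}+g_t,\qquad M_t=I_D-\hat H_t,\qquad \hat H_t=\frac1S\sum_s x_sx_s^{\rm T},\qquad g_t=\frac1S\sum_s\zeta_sx_s .$$
We use these coordinates throughout.

**Definition 2.** SGD is *$L^p$-stable* if it has a stationary law with a finite $p$-th moment. The *growth rate* and the *tail index* are
$$k(p)=\lim_{t\to\infty}\big(\mathbb E\|M_t\cdots M_1\|^p\big)^{1/t},\qquad \beta=\sup\{p>0:k(p)<1\},$$
with $\sup\emptyset=0$.

The limit exists by submultiplicativity. By Hölder's inequality, $\log k$ is convex and $k(p)^{1/p}$ is nondecreasing.

## 3 Related Works

**Variance of SGD.** The second moment is now well understood. For Gaussian inputs, exact stability criteria appear in Wang et al. (2026) and Valeyre (2026). Mulayoff & Michaeli (2024) give the threshold and the covariance for general positive semi-definite sample Hessians. Cai et al. (2026) give an exact mean-square criterion with momentum. We claim nothing new for $p=2$.

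**Higher Moments and Heavy Tails.** Hodgkinson & Mahoney (2021) and Gürbüzbalaban et al. (2021) explained the heavy tails of SGD through the theory of Kesten (1973), in which $\beta$ solves $k(\beta)=1$. The closest results to ours are those of Gürbüzbalaban et al. (2021) and Damek & Mentemeier (2024). They show that $k(p)=\mathbb E|M_1e_1|^p$ for rotation-invariant data, which here means $h_1=\dots=h_D$. Without this symmetry, $k(p)$ is described only as the spectral radius of a transfer operator, or of an operator on tensors (Ma & Ying, 2021).

For a general covariance, Jiao & Keller-Ressel (2024) bound the tail index of a diffusion approximation, leaving a gap of ${\rm Tr}[H]/h_1-1$. Li et al. (2026) give a sufficient condition for $L^p$-stability that covers general strongly convex losses. In our model it requires $h_1^2<2h_D$, however large the batch.

**Methods.** Reducing an even moment of a random matrix product to a tensor operator is classical. We study that operator in the space of Bargmann (1961). Our trial vectors are squeezed states projected onto a fixed particle number, an idea taken from Bogoliubov and BCS pairing theory. To our knowledge, the two-variable reduction and the resulting formulae are new.

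## 4 Moments of SGD in Linear Regression

**Notation**: Throughout, $S\ge3$ and $\delta\in(0,1]$. The letters $c,C$ denote positive absolute constants, and $c_\delta,C_\delta$ depend only on $\delta$. Their values may change between occurrences.

### 4.1 Key Previous Results

The following criterion is standard. Appendix A contains a proof.

**Proposition 1.** *For $p\ge2$, SGD is $L^p$-stable if and only if $k(p)<1$. If $k(p)\ge1$, then $\mathbb E|w_t|^p\to\infty$ from every initial law.*

The theorem that we extend reads as follows at zero momentum.

**Theorem 1** (Ziyin et al., 2022). *A finite stationary covariance $\Sigma$ satisfies*
$$\big(2-(1+\tfrac1S)h_i\big)\Sigma_{ii}=\tfrac1S\big(\sigma^2+{\rm Tr}[H\Sigma]\big).\tag{1}$$
*Hence*
$$\Sigma=\frac{\sigma^2}{S-S_{\rm var}}\big(2I_D-(1+\tfrac1S)H\big)^{-1},\qquad S_{\rm var}=\sum_i\frac{h_i}{2-(1+1/S)h_i}.$$

Equation (1) forces $(1+1/S)h_1<2$ and $S>S_{\rm var}$. Therefore, for $h_1<2$, SGD is not $L^p$-stable for any $p\ge2$ when
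$$S\le S_0:=\sum_{i=1}^D\frac{h_i}{2-h_i}.\tag{2}$$

### 4.2 Reduction to Two Random Numbers

For a polynomial $f$, let $Tf(w)=\mathbb Ef(M_1w)$. Define also
$$af=\tfrac12\sum_ih_i\partial_i^2f,\qquad a^\dagger f=\tfrac12(w^{\rm T}Hw)f,\qquad B_\tau f(w)=f\big((I_D-\tau H)w\big).$$
For real $X,Y$, we always write $\tau=(X+Y)/2$ and $z=(Y-X)/2$, and we set
$$G_{X,Y}=\sum_{j\ge0}\frac{z^{2j}}{(j!)^2}\,(a^\dagger)^jB_\tau a^j .\tag{3}$$
Let $W=\frac1S\sum_{s=1}^S\xi_s\xi_s^{\rm T}$, where the $\xi_s$ are independent standard Gaussian vectors in $\mathbb R^2$.

**Lemma 1** (Exact reduction). *Let $X<Y$ be the eigenvalues of $W$. Then $T=\mathbb E\,G_{X,Y}$ for every $D$ and $H$.*

**Remark.** For Gaussian label noise, the same proof gives the full transition operator of SGD if $a^\dagger$ is replaced by $a^\dagger+\sigma^2/2$. This yields exact equations for the stationary moments of every order. Since $\mathbb E\tau^2=1+1/S$ and $\mathbb Ez^2=2/S$, the choice $f=w_i^2$ recovers (1).

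### 4.3 Growth Rate of the Moments

For $0<X<Y$, let
$$I(x)=\tfrac12(x-1-\log x),\qquad J=I(X)+I(Y),\qquad \rho=\max_i\max\{|1-h_iX|,|1-h_iY|\}.$$
For $r>\rho$, define the angles
$$\theta_i=\frac12\left[\arccos\frac{1-h_iY}{r}-\arccos\frac{1-h_iX}{r}\right]\in\Big(0,\frac\pi2\Big).$$
Our results are expressed through
$$\Phi_p(X,Y)=\inf_{r>\rho}\Big\{p\log r-\sum_{i=1}^D\log\cos\theta_i\Big\},\qquad \Psi_s(p)=\sup_{0<X<Y}\{\Phi_p-sJ\}.\tag{4}$$
On the logarithmic scale, $\Phi_p$ is the amplification of the $p$-th moment by a batch of type $(X,Y)$, and $SJ$ is the cost in probability of drawing such a batch.

**Theorem 2** (Growth rate). *For every $D$, every $H>0$ and every even $p\ge2$,*
$$\Psi_{S+2}(p)-\log(CpS)\;\le\;\log k(p)\;\le\;\Psi_{S-2}(p)+\tfrac32\log S .$$

The error terms involve neither $D$ nor $H$, and the learning rate is unrestricted.

### 4.4 Critical Batch Size

Balancing amplification against cost leads to the quantity
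$$\boxed{\,S_c(p)=\max\Big\{\sum_{i=1}^D\frac{h_i}{2-h_i},\ \ \sup_{0<X<Y}\frac{\Phi_p(X,Y)}{I(X)+I(Y)}\Big\}\,}\tag{5}$$
which depends only on $p$ and the spectrum.

**Theorem 3** (Critical batch size of the $p$-th moment). *Let $h_1\le2-\delta$ and let $p\ge2$ be even. Put*
$$L=\log\frac{pS}{h_D},\qquad \eta=1-\frac{S_0}{\max\{S,S_c(p)\}}.$$
*Suppose that either*
$$\eta^2\,|S-S_c(p)|\ge C_\delta L\qquad\text{or}\qquad |S-S_c(p)|\ge C_\delta\big(S^{2/3}L^{1/3}+L\big).\tag{6}$$
*Then SGD is $L^p$-stable if and only if $S>S_c(p)$.*

**Remark.** By the second condition, (5) locates the transition with vanishing relative error whenever $S\gg L$. This holds uniformly in the dimension, and the smallest eigenvalue enters the error only through a logarithm. If $S_c(p)$ exceeds $S_0$ by a fixed factor, the first condition reduces the uncertainty to $O(L)$ samples per batch. The assumption on $h_1$ is mild, since full-batch gradient descent already needs $h_1<2$.

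## 5 Applications

### 5.1 High-Dimensional Regression

The next result allows $D$ to be proportional to $S$. In that regime the sum over the spectrum in (4) is of leading order.

**Corollary 1.** *Suppose that $\delta\le h_i\le2-\delta$ for all $i$ and that $S_0\le(1-\delta)S$. Let $\bar\beta$ be the least even $p\ge 2$ with $S_c(p)>S$. Then*
$$c_\delta S\le\bar\beta\le C_\delta S,\qquad |\beta-\bar\beta|\le C_\delta\log S .$$

The tail index of an anisotropic problem is thus determined with relative error $O(\log S/S)$.

### 5.2 Tail Index for Decaying Spectra

When few eigenvalues are large, the formula simplifies.

**Corollary 2.** *Fix $h_1=h\in(0,2)$ and $\delta$. Let $S\to\infty$ along any sequence of problems with $S_0\le(1-\delta)S$, ${\rm Tr}[H^2]=o(S)$ and $\log(1/h_D)=o(S)$. Then*
$$\frac\beta S\longrightarrow b(h):=\min_{Y>2/h}\frac{Y-1-\log Y}{2\log(hY-1)} .$$

For $D=1$, this limit can also be derived from Kesten's scalar equation. Ziyin et al. (2022) estimated $\beta=(2/h-1)S$ in that case by matching a Student distribution to Theorem 1. That estimate does not give the true leading constant. At $h=1$ it predicts $\beta/S=1$, whereas the choice $Y=3$ shows that $b(1)<0.651$.

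Now consider $h_i=h\,i^{-\alpha}$ with $1/2<\alpha<1$. As $D$ increases, ${\rm Tr}[H^2]$ stays bounded while $S_0$ grows like $D^{1-\alpha}$. For any fixed $\delta$, the tail index equals $(b(h)+o(1))S$ as long as $S_0\le(1-\delta)S$. By (2), it is at most $2$ once $S_0\ge S$. To leading order, the tail index therefore gives no warning that the variance is about to diverge.

## 6 Outlook

We have extended the variance threshold of Theorem 1 to every even moment and obtained the tail index without rotational symmetry. Three limitations remain. First, Ziyin et al. (2022) also allow momentum, which we do not treat, because our proof needs $T$ to be self-adjoint. Second, Lemma 1 uses Gaussian inputs. Third, our threshold is sharp only up to the window (6), so it does not resolve batch sizes of order $L$ or smaller. It would also be useful to find the values of the higher moments in closed form.

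## A Proofs in Secs. 4.1 and 4.2

### A.1 Proof of Proposition 1

If $k(p)<1$, the series $\sum_{j\ge1}M_1\cdots M_{j-1}g_j$ converges in $L^p$, and its law is stationary.

Suppose that $k(p)\ge1$, and let $P_j=M_t\cdots M_{j+1}$. Averaging over the label noise alone gives
$$\mathbb E_\zeta|w_t|^2\ge\frac{\sigma^2}S\sum_{j=1}^t{\rm Tr}[P_j\hat H_jP_j^{\rm T}].$$
The function $s\mapsto s^{p/2}$ is convex and superadditive, and $\hat H_j$ is independent of $P_j$ with mean $H$. Jensen's inequality therefore gives
$$\mathbb E|w_t|^p\ge(\sigma^2h_D/S)^{p/2}\sum_{j=1}^t\mathbb E\|P_j\|^p.$$
By Fekete's lemma, $\mathbb E\|P_j\|^p\ge k(p)^{t-j}\ge1$, so the right side diverges. $\square$

### A.2 Proof of Lemma 1

The powers $f_u(w)=(u^{\rm T}w)^p$, $p\ge0$, span the polynomials, so it suffices to treat them. Put $m=u^{\rm T}Hw$ and $v=\sqrt{(u^{\rm T}Hu)(w^{\rm T}Hw)}$.

The product $(x^{\rm T}u)(x^{\rm T}w)$ is a quadratic form in a standard Gaussian vector. Apart from zeros, its eigenvalues are $(m\pm v)/2$. Hence
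$$u^{\rm T}\hat Hw\overset{d}{=}\frac{m+v}2W_{11}+\frac{m-v}2W_{22}\overset{d}{=}\tau m+zv\cos\varphi .$$
Here $\varphi$ is uniform on the circle and independent of $(X,Y)$, by the rotation invariance of $W$.

On the other hand, $a^jf_u=\frac{p!}{(p-2j)!}(u^{\rm T}Hu/2)^j(u^{\rm T}w)^{p-2j}$ and $\mathbb E\cos^{2j}\varphi=\binom{2j}j4^{-j}$. For all real $X,Y$, this gives
$$G_{X,Y}f_u(w)=\sum_{2j\le p}\frac{p!\,(zv/2)^{2j}}{(p-2j)!\,(j!)^2}(u^{\rm T}w-\tau m)^{p-2j}=\mathbb E_\varphi\big(u^{\rm T}w-\tau m-zv\cos\varphi\big)^p.\tag{7}$$
Averaging over $(X,Y)$ yields $\mathbb E(u^{\rm T}M_1w)^p=Tf_u(w)$. $\square$

## B Proof of Theorem 2

### B.1 The Growth Rate as an Operator Norm

Give the polynomials the inner product in which the monomials are orthogonal and $\|w^n\|^2=n!$ for each multi-index $n$. Then $a^\dagger$ is the adjoint of $a$. Moreover, $\langle f_u,f\rangle=p!\,f(u)$ when $f$ is homogeneous of degree $p$.

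Let $\mathcal E$ be the Hilbert space generated by the monomials $w^{2n}$, $n\in\mathbb N^D$, and let $\mathcal E_p$ be its part of degree $p$. On these monomials, $B_\tau$ is diagonal with nonnegative entries. Thus $G_{X,Y}$ and $T$ act on $\mathcal E_p$ as self-adjoint operators with nonnegative entries. Their norms below are taken on $\mathcal E_p$. We claim that
$$k(p)=\|T\|.\tag{8}$$

Indeed, $T^tf(w)=\mathbb Ef(M_t\cdots M_1w)$. Using the supremum norm on the unit sphere, we see that the spectral radius of $T$ is at most $k(p)$. For $f=|w|^p\in\mathcal E_p$, we have $\mathbb E\|M_t\cdots M_1\|^p\le D^{p/2}\sum_iT^tf(e_i)$, which gives the reverse inequality. Finally, the norm of a self-adjoint operator equals its spectral radius.

### B.2 The Norm of $G_{X,Y}$

**Lemma 2.** *For $0<X<Y$, we have $\|G_{X,Y}\|\le e^{\Phi_p}$. Moreover, there are $q_i>0$ such that $f=(\sum_iq_iw_i^2)^{p/2}$ satisfies*
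$$\langle f,G_{X,Y}f\rangle\ge\frac cp\,e^{\Phi_p}\|f\|^2 .$$

*Proof. Step 1: an exact eigenvector.* Fix $r>\rho$, and put $\kappa_i=(1-\tau h_i)/r$ and $d_i=zh_i/r$. By the definition of $\theta_i$, there is an angle $\psi_i\in(\theta_i,\pi-\theta_i)$ with $\kappa_i\pm d_i=\cos(\psi_i\mp\theta_i)$. Thus $\kappa_i=\cos\psi_i\cos\theta_i$ and $d_i=\sin\psi_i\sin\theta_i$. The number $q_i=\sin\theta_i/\sin\psi_i$ lies in $(0,1)$ and satisfies
$$1-d_iq_i=\cos^2\theta_i,\qquad d_i+\frac{\kappa_i^2q_i}{1-d_iq_i}=q_i .\tag{9}$$

Let $\tilde Bf(w)=f(\kappa_1w_1,\dots,\kappa_Dw_D)$, and consider
$$K=e^{za^\dagger/r}\,\tilde B\,e^{za/r}$$
as an infinite matrix in the normalized monomial basis of $\mathcal E$. Its entries are finite sums of nonnegative terms, and it is symmetric and positive semi-definite. By (3), its diagonal block on $\mathcal E_p$ is $r^{-p}G_{X,Y}$.

In one variable, with $\xi$ standard Gaussian and $dq<1$,
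$$e^{d\partial^2/2}e^{qw^2/2}=\mathbb E\,e^{q(w+\sqrt d\,\xi)^2/2}=(1-dq)^{-1/2}\exp\frac{qw^2}{2(1-dq)} .$$
This holds coefficient by coefficient, by monotone convergence. Together with (9), it shows that $\Omega=\exp(\frac12\sum_iq_iw_i^2)$ satisfies
$$K\Omega=\gamma\Omega,\qquad\gamma=\prod_i(\cos\theta_i)^{-1}.$$
All coordinates of $\Omega$ in $\mathcal E$ are positive, so the Schur test gives $\|K\|\le\gamma$. Hence $\|G_{X,Y}\|\le r^p\gamma$. Taking the infimum over $r$ proves the upper bound.

*Step 2: projection onto degree $p$.* We have
$$\frac{q_i^2}{1-q_i^2}=\frac{\sin^2\theta_i}{\sin(\psi_i-\theta_i)\sin(\psi_i+\theta_i)} .$$
The sum of these numbers is continuous in $r$. It tends to $\infty$ as $r\downarrow\rho$ and to $0$ as $r\to\infty$. Choose $r$ so that it equals $p$.

Since $\|\Omega\|^2=\prod_i(1-q_i^2)^{-1/2}$ is finite, $\hat\Omega=\Omega/\|\Omega\|$ is a unit eigenvector of $K\ge0$. Let $f$ be its projection onto $\mathcal E_p$, which is a multiple of $(\sum_iq_iw_i^2)^{p/2}$. Then $\langle f,Kf\rangle\ge\gamma\langle f,\hat\Omega\rangle^2=\gamma\|f\|^4$, and so
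$$\langle f,G_{X,Y}f\rangle\ge r^p\gamma\|f\|^4\ge e^{\Phi_p}\|f\|^4 .$$
It remains to prove that $\|f\|^2\ge c/p$.

*Step 3: the weight of degree $p$.* Let $j=p/2$ and $m_i=q_i^2/(2(1-q_i^2))$, so that $\sum_im_i=j$. Put $R=\sum_im_i\xi_i^2$ with independent standard Gaussians $\xi_i$. The squared norms of the components of $\hat\Omega$ of degrees $0,2,4,\dots$ have the generating function
$$\prod_i\Big(\frac{1-q_i^2}{1-sq_i^2}\Big)^{1/2}=\mathbb E\,e^{-(1-s)R}.$$
Therefore $\|f\|^2=\mathbb E[e^{-R}R^j/j!]$.

The centered variable $V=R-j$ satisfies $\mathbb EV^4=3(\mathbb EV^2)^2+48\sum_im_i^4\le15(\mathbb EV^2)^2$. Hölder's inequality gives $(\mathbb E|V|)^2\ge\mathbb EV^2/15$. By Cauchy–Schwarz, each of the events $V>0$ and $V<0$ has probability at least $1/60$.

Let $F$ be the standard normal distribution function. The Gaussian isoperimetric inequality (Borell, 1975) states that the $d$-neighborhood of a set of Gaussian measure $F(s)$ has measure at least $F(s+d)$. Apply it to $\{R\le j\}$ with $d=j^{-1/2}$. Since $\sqrt R$ is a $\sqrt j$-Lipschitz function of $\xi$, we obtain
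$$\mathbb P\big(\sqrt j<\sqrt R\le\sqrt j+1\big)\ge c/\sqrt j .$$
On this event $0<V\le3\sqrt j$, so
$$\frac{e^{-R}R^j}{j!}\ge\frac{e^{-j}j^j}{j!}\,e^{-V^2/(2j)}\ge\frac c{\sqrt j}.$$
Hence $\|f\|^2\ge c/j$. $\square$

### B.3 Averaging over the Batch

*Upper bound.* For $S\ge2$, the classical eigenvalue density of the $2\times2$ Wishart matrix $W$ can be written as
$$N_S\,(Y-X)(XY)^{-3/2}e^{-SJ}\quad(0<X<Y),\qquad N_S=\frac{(S/e)^S}{4(S-2)!}.\tag{10}$$
Comparing with the case $S=2$ and using Stirling's bound, we get
$$\mathbb E\,e^{(S-2)J}=N_S/N_2\le S^{3/2}.\tag{11}$$
By (8) and Lemmas 1 and 2, $k(p)\le\mathbb Ee^{\Phi_p}\le S^{3/2}e^{\Psi_{S-2}(p)}$.

*Lower bound.* Fix $0<X<Y$ and take $f$ from Lemma 2. Up to a positive factor, $f=\mathbb E_uf_u$ with $u\sim\mathcal N(0,{\rm diag}(q_i))$. Define
$$Q(X',Y')=\langle f,G_{X',Y'}f\rangle/\|f\|^2,\qquad (X',Y')\in\mathbb R^2.$$
By the reproducing property in Appendix B.1, $Q$ is a positive multiple of the average of (7) over independent $u,w\sim\mathcal N(0,{\rm diag}(q_i))$. It is thus an average of even powers of affine functions, so it is nonnegative and convex. It is symmetric by (3).

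The diagonal of $W$ is a convex combination of the two orderings of its eigenvalues. Therefore
$$k(p)\ge\langle f,Tf\rangle/\|f\|^2\ge\mathbb E\,Q(W_{11},W_{22}).$$
By convexity, $Q\ge Q(X,Y)$ on a closed half-plane whose boundary passes through $(X,Y)$. This half-plane contains one of the four quadrants with vertex $(X,Y)$.

The entries $W_{11},W_{22}$ are independent with law $\chi_S^2/S$. With $s=S/2$, the gamma density gives
$$\mathbb P(W_{11}\le x)\ge\frac{(sx)^se^{-sx}}{\Gamma(s+1)},\qquad\mathbb P(W_{11}\ge x)\ge\frac{(sx)^{s-1}e^{-sx}}{\Gamma(s)} .$$
By Stirling's formula, both are at least $cS^{-1/2}\min\{1,1/x\}e^{-SI(x)}$. Also $\min\{1,1/x\}\ge c\,xe^{1-x}=ce^{-2I(x)}$. Each quadrant thus has probability at least $cS^{-1}e^{-(S+2)J}$, and
$$k(p)\ge\frac c{pS}\,e^{\Phi_p-(S+2)J}.$$
Taking the supremum over $X<Y$ completes the proof. $\square$

## C Proof of Theorem 3

Assume that $h_1\le2-\delta$. We separate typical from rare batches using the set
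$$\mathcal B_\varepsilon=\{0<X<Y:\ |\tau-1|\le\varepsilon,\ z\le\varepsilon\},\qquad0<\varepsilon\le\delta/50 .$$

### C.1 Estimates of $\Phi_p$

**Lemma 3.**

*(a) On $\mathcal B_\varepsilon$ we have $\Phi_p\le(1+C_\delta\varepsilon)S_0J$. Outside $\mathcal B_\varepsilon$ we have $J\ge\varepsilon^2/8$.*

*(b) If $\alpha>0$ and $r\ge(1+\alpha)\rho$, then*
$$p\log\rho\le\Phi_p\le p\log r+C_\alpha{\rm Tr}[H^2]\,Y^2/r^2 .$$

*Proof.* (a) On $\mathcal B_\varepsilon$ we have $X,Y\in[1-2\varepsilon,1+2\varepsilon]$, so $\rho<1$ and we may take $r=1$. Then
$$2\theta_i=\int_X^Y\sqrt{\frac{h_i}{x(2-h_ix)}}\,dx\le(1+C_\delta\varepsilon)(Y-X)\sqrt{\frac{h_i}{2-h_i}} .$$
The integral also shows that $\theta_i\le2\varepsilon/\sqrt\delta\le1/25$. Hence $-\log\cos\theta_i\le(1+C_\delta\varepsilon)\theta_i^2/2$, and $\Phi_p\le(1+C_\delta\varepsilon)S_0(Y-X)^2/8$. Since $I''(1)=1/2$, Taylor's theorem gives
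$$\frac{(Y-X)^2}8\le\frac{(X-1)^2+(Y-1)^2}4\le(1+C\varepsilon)J .$$
Outside $\mathcal B_\varepsilon$, we have $\max\{|X-1|,|Y-1|\}=|\tau-1|+z>\varepsilon$, and $I(1\pm\varepsilon)\ge\varepsilon^2/8$.

(b) The lower bound is immediate from (4). For the upper bound, the arguments of $\arccos$ have modulus at most $1/(1+\alpha)$. Thus $\theta_i\le C_\alpha h_iY/r$, and $\theta_i$ is bounded away from $\pi/2$. The latter gives $-\log\cos\theta_i\le C_\alpha\theta_i^2$. $\square$

Let $Z=\max\{1,Y\}$, so that $\rho\le2Z$, and note that ${\rm Tr}[H^2]\le S_0$. Part (b) with $r=RZ$ gives
$$\Phi_p\le p\log(RZ)+CS_0/R^2\qquad\text{for every }R\ge4.\tag{12}$$
Since $J$ grows linearly in $Z$, (12) and part (a) show that $S_c(p)$ is finite.

### C.2 Typical Batches Contract Every Moment

When $h_D$ is small, $k(p)$ is close to $1$ even in the stable phase. The factor $S^{3/2}$ in Theorem 2 is then too large to prove stability. The next lemma removes this factor for typical batches.

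**Lemma 4.** *Suppose that $S_0\le(1-\eta)S$ and $0<\varepsilon\le\delta\eta/50$. Then, for every even $p$,*
$$\big\|\mathbb E[G_{X,Y}\mathbf 1_{\mathcal B_\varepsilon}]\big\|\le e^{-\delta\eta ph_D/16}.$$

*Proof.* Let $\ell(f)$ be the mean of $f$ under $\mathcal N(0,(2I_D-H)^{-1})$. This functional is positive on each $w^{2n}$. The operator in question is self-adjoint with nonnegative entries. By the Collatz–Wielandt bound, its norm is therefore at most
$$\max_{|n|=p/2}\mathbb E[R_n\mathbf 1_{\mathcal B_\varepsilon}],\qquad R_n=\frac{\ell(G_{X,Y}w^{2n})}{\ell(w^{2n})}.$$
Fix $n$, and put $m=\sum_ih_in_i\ge ph_D/2$ and $s_i=h_i/(2-h_i)\le h_i/\delta$.

*Step 1: a formula for $R_n$.* Let $U_n=\sum_is_i\gamma_i$, where the $\gamma_i$ are independent gamma variables with shape $n_i+\frac12$ and scale $1$. Then
$$\ell\big((a^\dagger)^jw^{2n}\big)=\ell(w^{2n})\,\mathbb EU_n^j,\qquad\ell(w^{2n})=\prod_i\frac{(2n_i)!}{2^{n_i}n_i!\,(2-h_i)^{n_i}}.$$
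The multinomial theorem gives
$$\frac{a^j}{j!}w^{2n}=\sum_{\nu\le n,\ |\nu|=j}\ \prod_i\frac{(h_i/2)^{\nu_i}(2n_i)!}{\nu_i!\,(2n_i-2\nu_i)!}\;w^{2(n-\nu)} .$$
Substituting these identities into (3), we obtain
$$R_n=\sum_{\nu\le n}\frac{z^{2|\nu|}\,\mathbb EU_{n-\nu}^{|\nu|}}{|\nu|!}\prod_i\binom{n_i}{\nu_i}(1-\tau h_i)^{2(n_i-\nu_i)}\big(h_i(2-h_i)\big)^{\nu_i}.\tag{13}$$
The moments of $U_{n-\nu}$ are at most those of $U_n$.

*Step 2: the moments of $U_n$ and $z$.* We have $\mathbb EU_n\le S_0/2+m/\delta$ and $s_i\le2/\delta$. Integration by parts against the gamma densities gives, for $l\ge1$,
$$\mathbb EU_n^l=\mathbb EU_n\,\mathbb EU_n^{l-1}+(l-1)\sum_is_i^2\,\mathbb E[\gamma_iU_n^{l-2}]\le\Big(\frac{S_0}2+\frac{m+2l}\delta\Big)\mathbb EU_n^{l-1}.$$

Fix $\tau$ with $|\tau-1|\le\varepsilon$, and let $\mu_l=\mathbb E[z^{2l}\mathbf 1_{z\le\varepsilon}\mid\tau]$. By (10), the conditional law of $z^2/\tau^2$ is ${\rm Beta}(1,\frac{S-1}2)$. The ratio $\mu_l/\mu_{l-1}$ is the mean of $z^2$ under the law weighted by $z^{2(l-1)}$ and conditioned on $z\le\varepsilon$. Conditioning can only lower this mean, whose unconditioned value is $\tau^2l/(l+\frac{S-1}2)$. Thus
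$$\mu_l/\mu_{l-1}\le\min\{\varepsilon^2,\ 2\tau^2l/S\}.$$

Put $y=4\varepsilon^2m/(\delta\eta)\le\varepsilon m$. Our assumptions give $\tau^2S_0/S+2\varepsilon^2/\delta\le1-\eta+4\varepsilon\le1-\eta/2$. Since $\mu_0\le1$,
$$\frac{\mu_j\,\mathbb EU_n^j}{j!}\le\prod_{l=1}^j\Big(\frac{\tau^2S_0}S+\frac{2\varepsilon^2}\delta+\frac{\varepsilon^2m}{\delta l}\Big)\le\prod_{l=1}^j\Big(1-\frac\eta2+\frac\eta4\cdot\frac yl\Big)\le\Big(1-\frac\eta4\Big)^je^{y}.$$
The last step uses $\prod_{l\ge1}\max\{1,y/l\}\le e^y$.

*Step 3: summation.* Insert this bound into (13) and apply the binomial theorem:
$$\mathbb E[R_n\mathbf 1_{z\le\varepsilon}\mid\tau]\le e^{\varepsilon m}\prod_i\Big((1-\tau h_i)^2+\big(1-\tfrac\eta4\big)h_i(2-h_i)\Big)^{n_i}.$$
Since $(1-\tau h_i)^2\le(1-h_i)^2+3\varepsilon h_i$, each base is at most $1+(3\varepsilon-\delta\eta/4)h_i$. The right side is therefore at most $e^{(4\varepsilon-\delta\eta/4)m}\le e^{-\delta\eta m/8}$. Averaging over $\tau$ proves the lemma. $\square$

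Outside $\mathcal B_\varepsilon$, Lemma 2 gives $\|G_{X,Y}\|\le e^{S_c(p)J}$, and $J\ge\varepsilon^2/8$. Suppose that the assumptions of Lemma 4 hold and that $S\ge S_c(p)+2$. Then (8) and (11) yield
$$k(p)\le e^{-\delta\eta ph_D/16}+S^{3/2}e^{-(S-2-S_c(p))\varepsilon^2/8}.\tag{14}$$

### C.3 Completion of the Proof

Write $S_c=S_c(p)$ and $\Delta=|S-S_c|$. Note that $L\ge\log S>1$. First assume that $\eta^2\Delta\ge C_\delta L$. Take $\varepsilon=c_\delta\eta$, with $c_\delta\le\delta/50$ so small that the factor multiplying $S_0J$ in Lemma 3(a) is at most $1+\eta/2$.

*Case $S>S_c$.* Here $S_0=(1-\eta)S$. The hypothesis gives $\eta\ge S^{-1/2}$ and $\Delta\ge4$. By (14),
$$k(p)\le1-\frac{\delta h_D}{16\sqrt S}+S^{3/2}e^{-c_\delta^2\eta^2\Delta/16}.$$
Since $\log(S^2/h_D)\le2L$, the right side is less than $1$ when the constant in (6) is large enough.

*Case $S<S_c$.* Here $S_0=(1-\eta)S_c$ with $\eta>0$, so $S_c=\sup\Phi_p/J$. On $\mathcal B_\varepsilon$, this ratio is at most $(1-\eta/2)S_c$. Hence some point outside $\mathcal B_\varepsilon$ satisfies $\Phi_p\ge(S_c-1)J$. Theorem 2 gives
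$$\log k(p)\ge(\Delta-3)\varepsilon^2/8-\log(CpS).$$
Since $\log(pS)\le L+\log2$, this is positive when the constant in (6) is large enough.

In both cases, Proposition 1 gives the conclusion.

Finally, assume the second condition in (6). If $S\le S_0$, then $S\le S_c$, and SGD is unstable by (2). Otherwise $S_0\le\min\{S,S_c\}$, so $\eta\ge\Delta/(S+\Delta)$ and
$$\eta^2\Delta\ge\tfrac14\min\{\Delta^3/S^2,\ \Delta\}.$$
After enlarging the constant, this reduces to the condition already treated. $\square$

## D Proofs in Sec. 5

In both proofs, fix $\varepsilon\le\delta^2/50$, depending only on $\delta$, so small that Lemma 3(a) gives
$$\Phi_p\le(1-\delta/2)SJ\quad\text{on }\mathcal B_\varepsilon.\tag{15}$$

### D.1 Proof of Corollary 1

All constants here may depend on $\delta$. At $(X,Y)=(1,4/h_1)$, we have $\Phi_p\ge p\log3$ and $J\le2/\delta$. By (5) and Theorem 2, both $\bar\beta$ and $\beta$ are at most $CS$. We may therefore assume that $S$ is large.

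Outside $\mathcal B_\varepsilon$, we have $1+\log Z\le CJ$. In (12), choose first $R$ large and then $c_0>0$ small. This gives $\Phi_p\le SJ/2$ outside $\mathcal B_\varepsilon$ for all $p\le c_0S$. Together with (15), it shows that $S_c(p)\le(1-\delta/2)S$ for these $p$.

Let $p_0$ be the largest even integer not exceeding $c_0S$. Then $\bar\beta\ge p_0+2$, and (14) with $\eta=\delta$ gives $\log k(p_0)\le-cS$. The function $\log k$ is convex and vanishes at $\beta\in(p_0,CS]$. Hence
$$\frac{\log k(p)}{p-\beta}\ge\frac{\log k(p_0)}{p_0-\beta}\ge c\qquad(p\ge p_0,\ p\ne\beta).\tag{16}$$

For $p\le\bar\beta$, (12) with $R=4$ gives $\Phi_p\le CS+SJ/2$. Every point with $\Phi_p\ge(S-2)J$ therefore has $J\le C$. At $p=\bar\beta-2$, we have $\Phi_p\le SJ$ everywhere, so $\Psi_{S-2}(p)\le2C$. At $p=\bar\beta$, some point has $\Phi_p>SJ$, so $\Psi_{S+2}(p)\ge-2C$. Theorem 2 now gives
$$\log k(\bar\beta-2)\le C\log S,\qquad\log k(\bar\beta)\ge-C\log S .$$
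By (16), $|\beta-\bar\beta|\le C\log S$. $\square$

### D.2 Proof of Corollary 2

We may assume that $\delta\le2-h$. The ratio defining $b=b(h)$ is positive and tends to infinity at both ends of its domain. It therefore attains a positive minimum at some $Y_*>1$.

Let $p$ be even with $p/S\to b'\in(0,\infty)$. In Theorem 3, we then have $\eta\ge\delta$ and $L=o(S)$.

Suppose that $b'>b$. The lower bound in Lemma 3(b), at $(1,Y_*)$, gives $S_c(p)\ge p/b$. Thus $\liminf S_c(p)/S>1$, and Theorem 3 gives $\beta\le p$ for large $S$.

Suppose that $b'<b$. Apply Lemma 3(b) with $r=(1+\alpha)\max\{1,hY-1\}$. This choice satisfies $r\ge(1+\alpha)\rho$ and $r\ge hY/2$. By the definition of $b$, it also satisfies $\log r\le\alpha+J/b$. Outside $\mathcal B_\varepsilon$, we obtain
$$\frac{\Phi_p}J\le\frac pb+\frac8{\varepsilon^2}\Big(\alpha p+\frac{4C_\alpha}{h^2}{\rm Tr}[H^2]\Big).$$
Choose $\alpha$ small and fixed, and use ${\rm Tr}[H^2]=o(S)$ together with (15). This gives $\limsup S_c(p)/S<1$, so Theorem 3 gives $\beta\ge p$ for large $S$.

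Letting $b'\to b$ from both sides completes the proof. $\square$
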